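\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Lower Bounds for the Exact Volume of Zonotopes Generated by a Matrix Pair with One Negative Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $N$-step reachable region of a single-input linear system of order $n$ is a zonotope. Zhao computed its volume from $\mathcal O(N^{n-1})$ determinants. For distinct eigenvalues in $(0,1)$ he gave a recursion linear in $N$ and a product formula for $N=\infty$. We prove lower bounds for systems that differ from these only in the sign of one eigenvalue. For fixed $n\ge3$, every formula that is polynomial in the eigenvalues and in absolute values of such determinants needs $\Omega(N^{n-1})$ of them, and the infinite-time volume is not semialgebraic. When $n$ is part of the input, computing the exact volume is \#P-hard already for $N\le 3n/2$, and so is computing a prescribed number of digits of the infinite-time volume. The reduction also gives two conditional bounds for arbitrary algorithms. If counting the zeros in $\{0,\dots,X\}^e$ of integer polynomials of some fixed format requires a positive power of $X$, the best running-time exponent in dimension $n$ is $\Omega(n)$. If \#3-SAT of size $m$ has no $2^{\mathcal O(m^{1-\delta})}$ algorithm for any $\delta>0$, then time $2^{\mathcal O(n^{2-\varepsilon})}$ times a fixed polynomial in $N$ and the input length does not suffice.
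\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear discrete-time system with normalized inputs has the form
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^r,\quad \|u_k\|_\infty\le1 .
\end{equation}
The volume of the region that it can reach from the origin in $N$ steps is used in \cite{Zhao20} as a measure of control ability. Up to a translation and a dilation by $2$, this region is the following zonotope.

\begin{defi}
The zonotope generated by the pair $\{A,B\}$ in $N$ steps is the image of the cube $[0,1]^{rN}$ under $P_N=[B,AB,\dots,A^{N-1}B]$.
\end{defi}

A controllable single-input system with distinct real eigenvalues can be brought to the form $A=\Lambda=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$, $B=\mathbf 1=[1,\dots,1]^T$. We write $V_N(\lambda)$ for the volume of its zonotope, and $V_\infty(\lambda)$ for the limit as $N\to\infty$. For a set of integers $K=\{k_1<\dots<k_n\}$, let
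\[
F_K(\lambda)=\det\big[\lambda_i^{k_j}\big]_{i,j=1}^n
\]
be the quasi-Vandermonde determinant. The known results are as follows.

\begin{theorem}\label{t:known}
(1) For real $\lambda$ we have \cite{DGH,Zhao20}
\begin{equation}\label{eq:vol}
V_N(\lambda)=\sum_{K\subseteq\{0,\dots,N-1\},\ |K|=n}|F_K(\lambda)| .
\end{equation}
For fixed $n$, a recursion expresses this sum as a polynomial in $|\det\Lambda|$ and $\mathcal O(N^{n-1})$ of its terms \cite[Corollary 1]{Zhao20}.

(2) If $0<\lambda_1<\dots<\lambda_n<1$, then $V_N$ can be computed with $\mathcal O(n^{n/2+2}N)$ arithmetic operations, and \cite[Theorems 2 and 3]{Zhao20}
\begin{equation}\label{eq:prod}
V_\infty(\lambda)=\prod_{i<j}\frac{\lambda_j-\lambda_i}{1-\lambda_i\lambda_j}\ \prod_i\frac1{1-\lambda_i}.
\end{equation}
In this case we also have \cite[Section I.5, Example 16]{Mac}
\begin{equation}\label{eq:mac}
V_N(\lambda)=\frac{\big|\det[\lambda_i^{j-1}-\lambda_i^{N+n-j}]\big|}{\prod_i(1-\lambda_i)\prod_{i<j}(1-\lambda_i\lambda_j)}\qquad(N\ge n).
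\end{equation}
\end{theorem}

By eqs. \eqref{eq:prod} and \eqref{eq:mac}, the volume for positive eigenvalues is computable in time polynomial in $n$, $N$ and the input length. Further formulas cover eigenvalues that are all negative \cite{Zhao22}, Jordan blocks \cite{ZhaoJ} and continuous-time integrators \cite{HH}.

In the other direction, the volume of a general zonotope is \#P-hard \cite{DGH}, and lower bounds depending on the dimension are known for norm maximization over general zonotopes \cite{Das}. Those reductions choose the generators freely, whereas all $N$ generators in eq. \eqref{eq:vol} are determined by $n$ numbers. The hardness results for linear systems in \cite{FOPSW} concern the reachability of a point. We know of no earlier complexity lower bound for the volume in the single-input case.

We change the hypothesis of \textbf{Theorem \ref{t:known}}(2) as little as possible.

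\begin{defi}
A vector $\lambda\in\mathbb R^n$ is almost positive if the numbers $|\lambda_i|$ are distinct and lie in $(0,1)$, and exactly one $\lambda_i$ is negative.
\end{defi}

In the next two problems $\lambda$ is rational and almost positive, $L$ is its total bit length, and $N$ is given in unary. Algorithms are deterministic, and time is counted in bit operations.

\begin{prob}\label{p:fin}
Given $\lambda$ and $N$, compute the finite-time volume $V_N(\lambda)$ exactly.
\end{prob}

\begin{prob}\label{p:inf}
Given $\lambda$ and $N$, compute the infinite-time volume $V_\infty(\lambda)$ with error at most $2^{-N}$.
\end{prob}

In section 2 we show, for almost positive $\lambda$ and fixed $n\ge3$, that the order $N^{n-1}$ in \textbf{Theorem \ref{t:known}}(1) is optimal among formulas of the same kind, and that no semialgebraic formula can replace eq. \eqref{eq:prod}. Section 3 contains the main construction: volumes in dimension $12t+4$ count the bounded solutions of quadratic Diophantine systems in $t$ unknowns. In section 4 we deduce that both problems are \#P-hard. Under two hypotheses stated there, we also deduce that the running-time exponent in fixed dimension is $\Omega(n)$, and that the cost in \textbf{Theorem \ref{t:known}}(2) cannot be attained with one negative eigenvalue. The results of section 4 hold as well for two inputs and distinct positive eigenvalues. Section 5 gives two small examples.

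\section{Number of Determinants in the Recursive Computation}

Let $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. For $k_1\ge0$, the quotient $s_K=F_K/\Delta$ is a homogeneous symmetric polynomial, the Schur polynomial. We use a theorem of Dvornicich and Zannier \cite{DZ} (see also \cite{Raj}): \emph{if $n\ge3$, $k_1=0$ and $\gcd(k_2,\dots,k_n)=1$, then $s_K$ is constant or irreducible over $\mathbb C$.}

\begin{theorem}\label{t:formula}
Fix $n\ge3$.

(1) There is $c_n>0$ such that the following holds for all large $N$. Suppose that $\Psi,Q_1,\dots,Q_M$ are nonzero real polynomials and
\begin{equation}\label{eq:shape}
V_N(\lambda)=\Psi\big(\lambda,|Q_1(\lambda)|,\dots,|Q_M(\lambda)|\big)
\end{equation}
for all almost positive $\lambda$. Then $\sum_j\deg Q_j\ge c_nN^n$. In particular, if each $Q_j$ is $\det\Lambda$ or a minor of $P_N$, then $M=\Omega(N^{n-1})$.

(2) The function $V_\infty$ is not semialgebraic on the set of almost positive vectors.
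\end{theorem}

\textbf{Proof.} (1) Call $K$ \emph{good} if $k_1=0$, $\gcd(k_2,\dots,k_n)=1$ and $k_n\equiv n\pmod 2$. We first prove a claim for $N\le\infty$: if $Q$ is a nonzero polynomial and $V_N$ is differentiable at every almost positive point where $Q\neq0$, then $s_K$ divides $Q$ for every good $K$ with $k_n<N$.

Fix $0<\lambda_1<\dots<\lambda_{n-1}$. Quasi-Vandermonde determinants in these numbers are positive. Expanding $F_K$ along its last row, we see that $s_K$ is a polynomial in $\lambda_n$ of odd degree $k_n-n+1$, with positive leading and constant coefficients. So it changes sign on $\lambda_n<0$. By homogeneity it changes sign in the box $\mathcal U=(0,1)^{n-1}\times(-1,0)$. Its zero set separates $\mathcal U$, hence has dimension $n-1$, and is therefore Zariski dense in the irreducible hypersurface $s_K=0$ \cite[Section 4.5]{BCR}.

Suppose that $s_K$ does not divide $Q$. It does not divide $\partial s_K/\partial\lambda_n$. Being symmetric in at least three variables, it divides no $\lambda_i\pm\lambda_j$. Hence there is a point of $\mathcal U$ at which
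\[
s_K=0,\qquad Q\cdot\frac{\partial s_K}{\partial\lambda_n}\cdot\prod_{i<j}(\lambda_i^2-\lambda_j^2)\ne0 .
\]
This point is almost positive. There the right $\lambda_n$-derivative of $|F_K|$ is strictly larger than the left one. For every other term of eq. \eqref{eq:vol}, the right derivative is at least the left one. One-sided derivatives can be taken term by term also for $N=\infty$, since $\sum_K\sup|\partial F_K/\partial\lambda_n|$ is finite on each compact subset of $\mathcal U$. Thus $V_N$ is not differentiable at this point. This contradiction proves the claim.

Under eq. \eqref{eq:shape}, the claim applies to $Q=Q_1\cdots Q_M$. Choose coprime $k_2\in[1,N/4]$ and $k_n\in[N/2,N)$ with $k_n\equiv n\pmod2$; a positive proportion of all pairs qualify. Choose $k_3,\dots,k_{n-1}$ freely in $(N/4,N/2)$. This gives $\Omega(N^{n-1})$ good sets. Their Schur polynomials are irreducible, pairwise non-proportional and of degree at least $N/2-n$. So $\deg Q=\Omega(N^n)$. The last assertion follows because $\det\Lambda$ and the minors of $P_N$ have degree at most $nN$.

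(2) A semialgebraic function on an open set is differentiable outside the zero set of some nonzero polynomial $Q$. For $V_\infty$, the claim would give $Q$ infinitely many non-proportional irreducible factors.
\qed

\textbf{Theorem \ref{t:formula}} does not bound the time of an algorithm that branches or nests absolute values. The rest of the paper treats arbitrary algorithms.

\section{Counting by Volumes for Matrix $A$ with One Negative Eigenvalue}

We shall construct two spectra for which the signs of $F_K$ differ exactly when $K$ encodes a solution of a given equation. The idea of detecting solutions through vanishing determinants and nearby volumes goes back to \cite{DGH}. Here only the eigenvalues can be chosen. We start from a spectrum closed under inversion, at which many $F_K$ vanish, and show that the derivatives of a vanishing $F_K$ reveal the gaps of $K$.

\subsection{A lemma on singular quasi-Vandermonde matrices}

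Let $n=2p+2$, let $\mu_1,\dots,\mu_p$ be positive rationals, and let $T$ be an indeterminate. Put
\[
a_0=1,\qquad a_*=-1,\qquad a_i=a_{i-1}T/\mu_i,\qquad a_{-i}=1/a_i\qquad(1\le i\le p),
\]
and $a=(a_{-p},\dots,a_{-1},a_0,a_*,a_1,\dots,a_p)$. We compute with formal Laurent series in $T^{-1}$, and $\mathcal O(T^{-1})$ denotes a series with only negative powers of $T$.

Name the successive gaps $k_{j+1}-k_j$ of $K$, from left to right,
\[
h_{-p},\dots,h_{-1},\ g,\ h_1,\dots,h_p .
\]
For $1\le i\le p$, and for each index $\nu$ of $a$, define
\[
d_{\pm i}=\sum_{l=1}^ih_{\pm l},\qquad R_{\pm i}=\prod_{l=1}^i\mu_l^{h_{\pm l}},\qquad G_\nu=a_\nu\frac{\partial F_K}{\partial\lambda_\nu}(a).
\]

\begin{lemma}\label{l:grad}
(1) If $g$ is even and $h_{-i}=h_i$ for all $i$, then $F_K(a)=0$.

(2) Let $K$ be any set with $F_K(a)=0$. Then $G_*\ne0$, its leading coefficient has sign $(-1)^{k_{p+1}}$, and for $1\le i\le p$,
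\begin{equation}\label{eq:ratio}
\frac{G_{\pm i}}{G_*}=-T^{-d_{\pm i}}\left(\frac{1-(-1)^{h_{\pm1}}}{g}\,h_{\pm i}R_{\pm i}+\mathcal O(T^{-1})\right).
\end{equation}
\end{lemma}

\textbf{Proof.} We have $F_{K+m}(\lambda)=(\prod_\nu\lambda_\nu)^mF_K(\lambda)$. So translating $K$ by $m$ multiplies $F_K(a)$ by $(-1)^m$, and if $F_K(a)=0$ it multiplies every $G_\nu$ by $(-1)^m$. Write
\[
v_\nu=(a_\nu^k)_{k\in K},\qquad v'_\nu=(ka_\nu^k)_{k\in K}.
\]
Then $F_K(a)$ has rows $v_\nu$, and $G_\nu$ is obtained by replacing $v_\nu$ with $v_\nu'$.

(1) Translate $K$ so that $K=-K$. The $p+2$ vectors $v_0$, $v_*$ and $v_i+v_{-i}$ are even functions on $K$. Such functions form a space of dimension $p+1$, so the rows are dependent.

(2) Translate $K$ so that its two middle elements are $-g$ and $d_0:=0$. The elements to their right are $d_1,\dots,d_p$. Put
\[
\Pi=\prod_{l=1}^pa_l^{d_l}\,a_{-l}^{-g-d_{-l}},
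\]
a monomial in $T$ with a positive coefficient.

We use the following rule. Let a matrix have entries $m_{ij}T^{e_ik_j}$, with $m_{ij}\in\mathbb Q$ and $e_1\le\dots\le e_n$. By the rearrangement inequality, no term of its determinant has degree above $\sum_je_jk_j$, and only permutations preserving the blocks of equal $e_i$ reach this degree. Their total contribution is the product of the determinants of the diagonal blocks.

The rule gives $F_K(a)=\Pi\,(1-(-1)^g+\mathcal O(T^{-1}))$, so $g$ is even. It then gives
\begin{equation}\label{eq:Gstar}
G_*=\Pi\left(\det\begin{bmatrix}1&1\\-g&0\end{bmatrix}+\mathcal O(T^{-1})\right)=\Pi\,\big(g+\mathcal O(T^{-1})\big).
\end{equation}
Undoing the translation, we obtain the sign $(-1)^{k_{p+2}}=(-1)^{k_{p+1}}$.

Fix $i\ge1$. Let $[v,w]$ be the determinant $F_K(a)$ with $v$ in place of $v_*$ and $w$ in place of $v_i$. The three-term Pl\"ucker relation reads
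\[
[v_*,v_i][v_*',v_i']-[v_*,v_*'][v_i,v_i']+[v_*,v_i'][v_i,v_*']=0 .
\]
Here $[v_*,v_i]=0$, $[v_*,v_i']=G_i$ and $[v_i,v_*']=-G_*$. Therefore
\begin{equation}\label{eq:pl}
G_iG_*=-[v_*,v_*']\,[v_i,v_i'].
\end{equation}

In $[v_*,v_*']$, move $v_*'$ up past $i-1$ rows. The rows $v_0,v_*,v_*'$ then form a block on the columns $-g,0,h_1$. With $\sigma=(-1)^{h_1}$, its determinant is
\[
\det\begin{bmatrix}1&1&1\\1&1&\sigma\\-g&0&h_1\sigma\end{bmatrix}=(1-\sigma)g .
\]
For $1\le l<i$, the row $v_l$ meets the diagonal in the column $d_{l+1}$. Hence
\[
[v_*,v_*']=(-1)^{i-1}\,\Pi\,a_i^{-d_i}\prod_{l=1}^{i-1}a_l^{h_{l+1}}\cdot\big((1-\sigma)g+\mathcal O(T^{-1})\big).
\]

In $[v_i,v_i']$, move $v_i$ down past $i-1$ rows. For $1\le l<i$, the row $v_l$ now meets the diagonal in the column $d_{l-1}$. The rows $v_i,v_i'$ form a block on the columns $d_{i-1},d_i$, with determinant $h_ia_i^{d_{i-1}+d_i}$. Hence
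\[
[v_i,v_i']=(-1)^{i-1}\,\Pi\,a_i^{d_{i-1}}\prod_{l=1}^{i-1}a_l^{-h_l}\cdot\big(h_i+\mathcal O(T^{-1})\big).
\]
The product of the two monomial prefactors is
\[
\Pi^2\prod_{l=1}^i(a_{l-1}/a_l)^{h_l}=\Pi^2R_iT^{-d_i}.
\]
Dividing eq. \eqref{eq:pl} by $G_*^2$ and using eq. \eqref{eq:Gstar}, we get eq. \eqref{eq:ratio} for the index $i$.

Finally, replacing $K$ by $-K$ exchanges $h_l$ with $h_{-l}$. Up to one common sign, it also exchanges $G_i$ with $G_{-i}$ and preserves $G_*$. This gives eq. \eqref{eq:ratio} for the index $-i$.
\qed

\subsection{Signed sums of determinants from volumes}

For $N\le\infty$ and $D\ge1$, let $\mathcal K(N,D)$ be the family of $n$-sets of integers in $[0,N)$ whose elements sum to $D$. For such a set, $F_K$ is homogeneous of degree $D$. Put
\[
\Phi_x(y)=\sum_{K\in\mathcal K(N,D)}\sgn\big(F_K(x)\big)\,F_K(y).
\]

\begin{lemma}\label{l:signed}
Let $x,y\in\mathbb Z^n$. Suppose that a positive multiple of $x$ is almost positive, and that $F_K(x)\ne0$ for all $K\in\mathcal K(N,D)$. Then $\Phi_x(y)$ can be computed, in time polynomial in $D$ and the bit lengths of $x$ and $y$, from the values of $V_N$ at $D+1$ rational almost positive vectors. These values are needed only to polynomially many binary places.
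\end{lemma}

\textbf{Proof.} (1) For nonzero $w\in\mathbb Z^n$, let $X=\|w\|_1$ and
\[
S_m(w)=\sum_{K\in\mathcal K(N,m)}|F_K(w)| .
\]
The terms of all these determinants are distinct monomials of degree $m$. So $S_m(w)$ is an integer in $[0,X^m]$. With $\Gamma=10X^{D+1}$ we have
\[
\Gamma^DV_N(w/\Gamma)=\sum_{m\le D}S_m(w)\Gamma^{D-m}+\eta,\qquad 0\le\eta\le X^D\sum_{j\ge1}(X/\Gamma)^j\le\frac19 .
\]
If $V_N(w/\Gamma)$ is known within $\Gamma^{-D}/4$, rounding gives the integer sum on the right. Its residue modulo $\Gamma$ is $S_D(w)$.

(2) Let $C=(\|x\|_1+D\|y\|_1)^D$, $M=2C+1$ and $w_j=Mx+jy$ for $0\le j\le D$. The entries of $w_j$ have the same signs and the same order of absolute values as those of $x$. So step (1), applied to $w_j$, uses an almost positive vector. Moreover,
\[
|F_K(w_j)-M^DF_K(x)|\le CM^{D-1}<M^D ,
\]
so $F_K(w_j)$ has the sign of the nonzero integer $F_K(x)$. Therefore $S_D(w_j)=\Phi_x(Mx+jy)$. The right side is a polynomial in $j$ of degree at most $D$, in which $j^D$ has coefficient $\Phi_x(y)$. Interpolation recovers this coefficient.
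\qed

\subsection{The counting theorem}

In the following, the time of a reduction includes writing its calls to the solver, but not the solver's own work. It therefore bounds $N$, $L$ and the number of calls.

\begin{theorem}\label{t:count}
Let $t,H\ge1$ be integers, and let
\[
f(z)=\gamma+\sum_{s=1}^t\big(\alpha_sz_s+\beta_sz_s\rho^{z_s}\big),\qquad \rho>0,\quad\rho\ne1,
\]
have rational data of total bit length $b$. Assume that $|f(z)|\ne\frac12$ on $\{1,\dots,H\}^t$. Then the number of $z\in\{1,\dots,H\}^t$ with $|f(z)|<\frac12$ can be computed in time $(tHb)^{\mathcal O(1)}$ by calling a solver for \textbf{Problem \ref{p:fin}} with
\[
n=12t+4,\qquad N=4t(H+2)+6 .
\]
It can also be computed in time $(tHb)^{\mathcal O(1)}$ by calling a solver for \textbf{Problem \ref{p:inf}} with the same $n$.
\end{theorem}

\textbf{Proof.} (1) \emph{The sets that encode the points $z$.} Put $p=6t+1$, so that $n=2p+2$. Let $q$ be one plus the product of the numerator and the denominator of $\rho$. It is coprime to both, so $q^e\rho^{e'}=1$ with integers $e,e'$ forces $e=e'=0$. Take $\mu_1=1$ and
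\[
(\mu_{6s-4},\dots,\mu_{6s+1})=\big(q,\ q\rho,\ q^{-1},\ (q\rho)^{-1},\ 1,\ 1\big)\qquad(1\le s\le t).
\]
For $z\in\{1,\dots,H\}^t$, let $K(z)$ be the set with least element $0$ and gaps $g=2$, $h_1=1$, $h_{-i}=h_i$ and
\begin{equation}\label{eq:block}
(h_{6s-4},\dots,h_{6s+1})=(H+1-z_s,\ z_s,\ H+1-z_s,\ z_s,\ 1,\ 1).
\end{equation}
By \textbf{Lemma \ref{l:grad}}(1), $F_{K(z)}(a)=0$. Let
\[
I=\{1\}\cup\{6s-3,\,6s-1,\,6s,\,6s+1:\ 1\le s\le t\}.
\]
For $i\in I$, the distance $d_i$ in $K(z)$ is a number $\kappa_i$ independent of $z$. In particular $\kappa_p=1+t(2H+4)$. Every $K(z)$ has largest element $2\kappa_p+2=4t(H+2)+4$ and element sum $D:=n(\kappa_p+1)$. So it belongs to $\mathcal K(N,D)$, both for the stated $N$ and for $N=\infty$.

Let $\Theta(z)=\sum_jjk_j$, formed from the elements of $K(z)$. This is an affine function of $z$ with integer values in $[0,nD]$. It suffices to count, for each integer $\theta$ in this range, the required points with $\Theta(z)=\theta$. Fix $\theta$.

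(2) \emph{Linear tests that recognize these sets.} Let $K\in\mathcal K(\infty,D)$ be any set with $F_K(a)=0$. For $\nu\in I\cup(-I)$ put
\[
\psi_\nu=-T^{\kappa_{|\nu|}}\,G_\nu/G_* .
\]
Let $E_1,\dots,E_J$ be the following affine forms in the $\psi_\nu$:
\begin{align}
&\psi_{\pm i}-1 &&\big(i\in\{1\}\cup\{6s,6s+1:1\le s\le t\}\big),\label{eq:E1}\\
&\psi_{6s-1}-\psi_{-(6s-1)} &&(1\le s\le t),\label{eq:E2}\\
&\Theta(\psi_5,\psi_{11},\dots,\psi_{6t-1})-\theta .\label{eq:E3}
\end{align}
Also put
\[
E_0=\gamma+\sum_{s=1}^t\big(\alpha_s\psi_{6s-1}+\beta_sq^{-H-1}\psi_{6s-3}\big).
\]
We claim that $E_1,\dots,E_J$ are all $\mathcal O(T^{-1})$ if and only if $K=K(z)$ for some $z$ with $\Theta(z)=\theta$, and that in this case $E_0=f(z)+\mathcal O(T^{-1})$.

For $K=K(z)$, eq. \eqref{eq:ratio} gives, up to $\mathcal O(T^{-1})$,
\[
\psi_{\pm1}=\psi_{\pm6s}=\psi_{\pm(6s+1)}=1,\qquad\psi_{\pm(6s-1)}=z_s,\qquad\psi_{6s-3}=q^{H+1}z_s\rho^{z_s}.
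\]
This proves one direction and the statement on $E_0$.

Conversely, suppose that $E_1,\dots,E_J$ are $\mathcal O(T^{-1})$. If $h_1\ge2$, eq. \eqref{eq:ratio} gives $\psi_1=\mathcal O(T^{-1})$, contrary to the test \eqref{eq:E1}. So $h_1=1$, and then $\psi_1=2/g+\mathcal O(T^{-1})$ forces $g=2$. Eq. \eqref{eq:ratio} now becomes
\[
\psi_i=T^{\kappa_i-d_i}\big(h_iR_i+\mathcal O(T^{-1})\big)\qquad(i\in I),
\]
where $h_iR_i\ne0$. For $i=6s$ and $i=6s+1$, the tests \eqref{eq:E1} thus give $d_i=\kappa_i$ and $h_iR_i=1$. It follows in turn that $h_{6s+1}=\kappa_{6s+1}-\kappa_{6s}=1$, that $R_{6s}=R_{6s+1}=1$, and that $h_{6s}=1$.

We also have $d_{6s-5}=\kappa_{6s-5}$ and $R_{6s-5}=1$, from the preceding block or, for $s=1$, from $h_1=\mu_1=1$. So the first four gaps of block $s$ sum to $2H+2$, and
\[
1=\frac{R_{6s+1}}{R_{6s-5}}=q^{(h_{6s-4}+h_{6s-3})-(h_{6s-2}+h_{6s-1})}\,\rho^{\,h_{6s-3}-h_{6s-1}} .
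\]
Both exponents vanish. Hence eq. \eqref{eq:block} holds for some $z_s\in\{1,\dots,H\}$.

The same argument applies to the left half of $K$, and the tests \eqref{eq:E2} show that both halves encode the same $z$. Thus $K$ is a translate of $K(z)$ with the same element sum, so $K=K(z)$. The test \eqref{eq:E3} gives $\Theta(z)=\theta$. The claim is proved.

(3) \emph{Two perturbed spectra.} Let $U,W$ be new indeterminates. For $\tau=\pm\frac12$, define $\omega_*,\omega_\nu\in\mathbb Q[W]$ by the identity of affine forms
\[
\Xi^\tau:=\tau+E_0+\sum_{j=1}^JW^jE_j=\omega_*+\sum_{\nu\in I\cup(-I)}\omega_\nu\psi_\nu .
\]
These coefficients do not depend on $K$. Define the vector $x^\tau$ by
\[
x^\tau_*=-(U+\omega_*),\qquad x^\tau_\nu=a_\nu\big(U-\omega_\nu T^{\kappa_{|\nu|}}\big)\quad(\nu\in I\cup(-I)),
\]
and $x_\nu^\tau=a_\nu U$ for the remaining indices. For every $K\in\mathcal K(\infty,D)$, homogeneity and Taylor's formula give
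\[
F_K(x^\tau)=U^DF_K(a)+U^{D-1}\Big(\omega_*G_*-\sum_\nu\omega_\nu T^{\kappa_{|\nu|}}G_\nu\Big)+\cdots,
\]
where the omitted terms have lower degree in $U$. If $F_K(a)=0$, the coefficient of $U^{D-1}$ is $G_*\Xi^\tau$.

Order monomials lexicographically by the exponent of $U$, then of $T$, then of $W$. There are three cases.
\begin{itemize}
\item If $F_K(a)\ne0$, the leading term of $F_K(x^\tau)$ does not depend on $\tau$.
\item Suppose that $F_K(a)=0$ and some $E_j$ with $j\ge1$ contains a power $T^e$ with $e\ge0$. Then $\Xi^\tau$ contains the monomial $T^eW^j$, which is larger than $1$. Again the leading term of $F_K(x^\tau)$ does not depend on $\tau$.
\item Otherwise $K=K(z)$ with $\Theta(z)=\theta$, and the leading term of $\Xi^\tau$ is the nonzero constant $\tau+f(z)$. Since $k_{p+1}=\kappa_p$ is odd, \textbf{Lemma \ref{l:grad}} shows that the leading coefficient of $F_K(x^\tau)$ has sign $-\sgn(\tau+f(z))$.
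\end{itemize}
In all three cases $F_K(x^\tau)\ne0$.

(4) \emph{Passing to integers.} Multiply both vectors $x^\tau$ by $T^p$ and by a positive common denominator. Their entries become polynomials in $\mathbb Z[U,T,W]$. Let $C$ bound their degrees, and let $\xi$ bound the sum of the absolute values of all their coefficients. Both $C$ and $\log\xi$ are $(tHb)^{\mathcal O(1)}$.

Consider the polynomials $F_K(x^\tau)$ for $K\in\mathcal K(\infty,D)$, the entries $x^\tau_\nu$, and $x^\tau_\nu\pm x^\tau_{\nu'}$ for $\nu\ne\nu'$. Each has degree at most $CD$, and the absolute values of its coefficients sum to at most $\xi^D$. None of them is zero. For the sums and differences this is seen from the coefficient of $U$, except for $x^\tau_0+x^\tau_*$. That one is a nonzero multiple of $\omega_*$, which involves $W$ because of the constant terms in \eqref{eq:E1}.

With $Z=\xi^D+1$ and $M=CD+1$, make the Kronecker substitution
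\[
W=Z,\qquad T=Z^M,\qquad U=Z^{M^2}.
\]
It sends the monomials concerned to distinct powers of $Z$ and preserves their order. So each of the polynomials above takes the sign of its leading coefficient. We obtain integer vectors $x^+$ and $x^-$, for $\tau=\frac12$ and $\tau=-\frac12$. They have polynomial bit length and satisfy the hypotheses of \textbf{Lemma \ref{l:signed}}.

Let $\mathcal Z$ be the set of points $z$ with $\Theta(z)=\theta$ and $|f(z)|<\frac12$. By step (3), $\sgn F_K(x^-)-\sgn F_K(x^+)$ equals $2$ if $K=K(z)$ with $z\in\mathcal Z$, and equals $0$ for all other $K\in\mathcal K(\infty,D)$. Hence
\begin{equation}\label{eq:diff}
\Phi_{x^-}(y)-\Phi_{x^+}(y)=2\sum_{z\in\mathcal Z}F_{K(z)}(y),
\end{equation}
both for the stated $N$ and for $N=\infty$.

(5) \emph{Reading the count.} Take $y=(Y,Y^2,\dots,Y^n)$ with $Y=4\,n!\,H^t$. For $z\in\mathcal Z$, the diagonal term of $F_{K(z)}(y)$ is $Y^\theta$, and every other term has absolute value at most $Y^{\theta-1}$. So eq. \eqref{eq:diff}, divided by $2Y^\theta$, differs from $|\mathcal Z|$ by at most $H^tn!/Y=\frac14$. By \textbf{Lemma \ref{l:signed}}, its left side can be computed with either solver in time $(tHb)^{\mathcal O(1)}$. Rounding and summing over $\theta$ completes the proof.
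\qed

By a \emph{quadratic system} we mean a finite system of equations with integer coefficients that are affine in $z_1,\dots,z_t,z_1^2,\dots,z_t^2$.

\begin{corol}\label{c:quad}
The number of solutions in $\{0,\dots,H-1\}^t$ of a quadratic system of bit length $b$ can be computed in time $(tHb)^{\mathcal O(1)}$, using either of the solvers in \textbf{Theorem \ref{t:count}} with the parameters stated there.
\end{corol}

\textbf{Proof.} Shift the unknowns so that they range over $\{1,\dots,H\}$. Multiply the equations by successive powers of an integer that exceeds the absolute value of every possible residual, and add them. This gives one equivalent equation
\[
Q(z)=\gamma+\sum_s(\alpha_sz_s+\beta_sz_s^2)=0
\]
with integer coefficients of polynomial length. Let $\delta^{-1}=4H^3(1+\sum_s|\beta_s|)$ and $\rho=1+\delta$. By the binomial theorem,
\[
0\le\frac{z_s\rho^{z_s}-z_s}{\delta}-z_s^2\le H^3\delta .
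\]
Replacing each $z_s^2$ by this fraction gives a function $f$ as in \textbf{Theorem \ref{t:count}}, with $|f-Q|\le\frac14$. Since $Q$ takes integer values, $|f|\ne\frac12$ everywhere, and $|f(z)|<\frac12$ exactly when $Q(z)=0$.
\qed

An individual upper or lower bound on an unknown can be imposed with one slack unknown. This does not change the number of solutions, and we use it below without comment.

\section{Complexity of the Finite- and Infinite-time Volume Computation}

\subsection{\#P-hardness}

\begin{theorem}\label{t:sharp}
\textbf{Problems \ref{p:fin}} and \textbf{\ref{p:inf}} are \#P-hard under polynomial-time Turing reductions. For \textbf{Problem \ref{p:fin}} this holds even when $N\le3n/2$.
\end{theorem}

\textbf{Proof.} We reduce from \#3-SAT. Write a literal as $x$ or $1-x$ with $x\in\{0,1\}$. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when
\begin{equation}\label{eq:clause}
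l_1+l_2+l_3-1-x'-2x''=0
\end{equation}
holds for two new bits $x',x''$, which are then unique. Apply \textbf{Corollary \ref{c:quad}} with $H=2$. For \textbf{Problem \ref{p:fin}} we have $n=12t+4$ and $N=16t+6\le3n/2$.
\qed

\subsection{The exponent in fixed dimension}

The point of view of \cite{Zhao20} is that $n$ is fixed and $N$ grows. For either problem, let $\chi(n)$ be the infimum of the numbers $\chi\ge0$ such that its instances of dimension at most $n$ can be solved in time $\mathcal O((NL)^\chi)$. The algorithm and the implied constant may depend on $n$ in any way. For \textbf{Problem \ref{p:fin}}, eq. \eqref{eq:vol} gives $\chi(n)\le n+\mathcal O(1)$.

For fixed $e$, let $\mathcal D_e$ be the following counting problem. The input is an integer $X\ge1$ and a polynomial $Q$ in $e$ variables, of degree at most $e$, with integer coefficients in $[-X,X]$. The output is the number of zeros of $Q$ in $\{0,\dots,X\}^e$. Consider the hypothesis
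\begin{itemize}
\item[(A1)] For some $e$ and some $\delta>0$, the problem $\mathcal D_e$ cannot be solved in time $\mathcal O(X^\delta)$.
\end{itemize}
This hypothesis is unproved. The problem $\mathcal D_2$ is already NP-hard \cite{MA}. The problem $\mathcal D_3$ contains the divisor summatory function, through $Q=(y_1+1)(y_2+1)+y_3-X$, and even for this one function a recent algorithm takes time $X^{9/28+o(1)}$ \cite{Li}.

\begin{theorem}\label{t:fixed}
For each $e$ there is an integer $c$ such that, for every fixed $k\ge1$, the problem $\mathcal D_e$ reduces in time $\mathcal O(X^{c/k})$ to instances of either volume problem with $n\le ck$ and $NL=\mathcal O(X^{c/k})$. Consequently, under (A1), $\chi(n)=\Theta(n)$ for \textbf{Problem \ref{p:fin}} and $\chi(n)=\Omega(n)$ for \textbf{Problem \ref{p:inf}}.
\end{theorem}

\textbf{Proof.} (1) Let $Y=\lceil(X+1)^{1/k}\rceil$. Write each variable as $y_i=\sum_{j<k}y_{ij}Y^j$, with unknown digits in $[0,Y)$. Impose $y_i\le X$ by introducing the $k$ digits of $X-y_i$ and one linear equation.

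There is an integer $c_0$, depending only on $e$, such that $|Q(y)|<Y^{c_0k}$ on the box. For each of the first $c_0k$ primes, take as a modulus its least power that is at least $Y$. For fixed $k$ the moduli are $\mathcal O(Y)$. Moreover, $Q(y)=0$ exactly when $Q(y)$ is divisible by all of them.

For one modulus $q$, the residue of $Q(y)$ is obtained in a number of steps that depends only on $e$. Each step is an equation
\[
v=qv'+v'',\qquad 0\le v''<q,
\]
with new unknowns $v'$ and $v''$. Here $v$ stands for $\sum_j(Y^j\bmod q)\,y_{ij}$, or for a sum or product of two earlier residues. The coefficients of $Q$, reduced modulo $q$, count as residues. A product $ww'$ is expressed by $2ww'=s^2-w^2-w'^2$, with a new unknown $s=w+w'$. We require the final residue to be zero.

All auxiliary unknowns are nonnegative, uniquely determined and $\mathcal O(Y)$. So the zeros of $Q$ correspond bijectively to the solutions of a quadratic system with $t\le c_1k$ unknowns, where $c_1$ depends only on $e$. For fixed $k$ we have $H=\mathcal O(X^{1/k})$ and $b=\mathcal O(\log(X+1))$. \textbf{Corollary \ref{c:quad}} gives the reduction.

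(2) By step (1), $\mathcal D_e$ is solvable in time $\mathcal O(X^{(1+\chi)c/k})$ for every $\chi>\chi(ck)$. Under (A1) this forces $(1+\chi(ck))c/k\ge\delta$. Since $\chi(n)$ is nondecreasing, $\chi(n)\ge(\delta/c)\lfloor n/c\rfloor-1$.
\qed

\subsection{The trade-off between dimension and time variable}

The recursion in \textbf{Theorem \ref{t:known}}(2) is linear in $N$, with a factor $n^{\mathcal O(n)}$ in its cost bound. We now limit every trade-off of this kind. Let the size $m$ of a 3-CNF formula be its number of variables plus its number of clauses, and consider the hypothesis
\begin{itemize}
\item[(A2)] There is no $\delta>0$ for which \#3-SAT can be solved in time $2^{\mathcal O(m^{1-\delta})}$.
\end{itemize}
This hypothesis is also unproved. We do not assume the exponential time hypothesis, since a refutation of its counting version has been announced \cite{ETH}. Hypothesis (A2) allows algorithms with time $2^{o(m)}$ and excludes only a power saving in the exponent.

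\begin{theorem}\label{t:trade}
Let $0\le\beta<\alpha$. If either volume problem can be solved in time
\[
2^{\mathcal O(n^\alpha)}(NL)^{\mathcal O(n^\beta)},
\]
then \#3-SAT can be solved in time $2^{\mathcal O(m^{2\alpha/(2+\alpha-\beta)})}$. Consequently, under (A2) and for every $0<\varepsilon<1$, neither problem can be solved in time
\[
2^{\mathcal O(n^{2-\varepsilon})}(NL)^{\mathcal O(1)}\qquad\text{or}\qquad n^{\mathcal O(n)}(NL)^{\mathcal O(n^{1-\varepsilon})}.
\]
\end{theorem}

\textbf{Proof.} We store many bits in one integer by means of a quadratic congruence, adapting the encoding of Manders and Adleman \cite{MA}.

(1) Fix an integer $1\le\ell\le m$ and put $M=8^\ell$. The equations \eqref{eq:clause} involve at most $2m$ bits. Arrange these as $x_{ij}$, with $1\le i\le\lceil2m/\ell\rceil$ and $1\le j\le\ell$. Unused positions multiply the count by a known power of two.

Split the equations into $\mathcal O(m/\ell)$ groups of at most $\ell$. In each group, multiply the equations by $1,8,8^2,\dots$ and add them. Every residual lies in $[-4,2]$, so the group is equivalent to one congruence
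\begin{equation}\label{eq:cong}
\sum_{i,j}c_{ij}x_{ij}\equiv c\pmod M,\qquad 0\le c_{ij},c<M,
\end{equation}
in which at most $5\ell$ of the $c_{ij}$ are nonzero.

(2) Let $q_j$ be the least power of the $j$-th prime that is at least $M^2$, and let $P=q_1\cdots q_\ell=2^{\mathcal O(\ell^2)}$. For each $i$ introduce unknowns $w_i,v_i$ with
\[
w_i^2-w_i=Pv_i,\qquad 0\le w_i<P .
\]
By the Chinese remainder theorem, the solutions correspond bijectively to the rows $(x_{i1},\dots,x_{i\ell})\in\{0,1\}^\ell$, through $x_{ij}=w_i\bmod q_j$.

For the congruence \eqref{eq:cong}, put $C_i=\sum_j\lceil c_{ij}q_j/M\rceil\,P/q_j$. Then, modulo $1$,
\[
\frac1P\sum_iC_iw_i\equiv\sum_{i,j}\frac{\lceil c_{ij}q_j/M\rceil}{q_j}\,x_{ij}=\frac1M\sum_{i,j}c_{ij}x_{ij}+\eta,
\]
where $0\le\eta\le5\ell/M^2<1/M$. So eq. \eqref{eq:cong} holds exactly when
\[
\sum_iC_iw_i=Pv+v',\qquad cP/M\le v'<(c+1)P/M
\]
for nonnegative integers $v,v'$, which are then unique. At most $5\ell$ of the $C_i$ are nonzero and each is at most $\ell P$, so $v\le5\ell^2P$.

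(3) We have obtained a quadratic system with $t=\mathcal O(m/\ell)$, $H=2^{\mathcal O(\ell^2)}$ and $b=m^{\mathcal O(1)}$. By \textbf{Corollary \ref{c:quad}}, the assumed algorithm counts its solutions in a time whose logarithm is
\[
\mathcal O\big((m/\ell)^\alpha+(m/\ell)^\beta(\ell^2+\log m)\big).
\]
The choice $\ell=\lceil m^{(\alpha-\beta)/(2+\alpha-\beta)}\rceil$ gives the first assertion. The resulting exponent of $m$ is less than $1$ when $\alpha+\beta<2$. For the two consequences, take $(\alpha,\beta)=(2-\varepsilon,0)$ and $(1+\varepsilon/2,1-\varepsilon)$.
\qed

\subsection{Two inputs and positive eigenvalues}

It is observed in \cite{Zhao20} that sampling a continuous-time system with real eigenvalues produces only positive ones. Such systems are covered by our bounds once they have a second input.

\begin{corol}\label{c:two}
\textbf{Theorems \ref{t:sharp}}, \textbf{\ref{t:fixed}} and \textbf{\ref{t:trade}} also hold for the volume problems of rational pairs $\{A,B\}$ in which $B$ has two columns and $A$ is diagonal with distinct entries in $(0,1)$.
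\end{corol}

\textbf{Proof.} If $\lambda$ is almost positive, the pair $\{\Lambda^2,[\mathbf 1,\Lambda\mathbf 1]\}$ is of this kind. In $N/2$ steps it has the same generators as $\{\Lambda,\mathbf 1\}$ has in $N$ steps. The horizons used in \textbf{Theorem \ref{t:count}} are even or infinite.
\qed

\section{Examples}

The two examples below can be checked by hand. They are not used in the proofs.

\begin{example}
Let $n=3$, $N=4$ and $\lambda=(\frac14,\frac12,-c)$ with $0<c<1$.
\end{example}

The four Schur polynomials in eq. \eqref{eq:vol} are $1$ and the three elementary symmetric polynomials. Therefore
\[
V_4=\tfrac14\big(c+\tfrac14\big)\big(c+\tfrac12\big)\Big(1+\big|\tfrac34-c\big|+\big|\tfrac18-\tfrac34c\big|+\tfrac c8\Big).
\]
The corners at $c=\frac34$ and $c=\frac16$ come from the good sets $\{0,1,3\}$ and $\{0,2,3\}$ in the proof of \textbf{Theorem \ref{t:formula}}.

\begin{example}
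Let $a=(T^{-1},1,-1,T)$ and $K=\{\pm1,\pm(h+1)\}$ with $h$ odd and positive.
\end{example}

Put $C_k=T^k+T^{-k}$ and $S_k=T^k-T^{-k}$. The matrix $[a_\nu^k]$ has a left null vector with entry $1$ at $T^{\pm1}$ and entry $(C_1-C_{h+1})/2$ at $-1$. A right null vector is given by the coefficients of
\[
\varphi(x)=S_1(x^{h+1}-x^{-h-1})-S_{h+1}(x-x^{-1}).
\]
The adjugate has rank one, so $G_\nu$ is proportional to $a_\nu\varphi'(a_\nu)$ times the corresponding entry of the left null vector. Hence
\[
\frac{G_1}{G_*}=-\frac{(h+1)S_1C_{h+1}-C_1S_{h+1}}{(C_{h+1}-C_1)\big((h+1)S_1+S_{h+1}\big)}=-T^{-h}\big(h+\mathcal O(T^{-1})\big).
\]
This agrees with \textbf{Lemma \ref{l:grad}}: the gap $h$ appears as the leading coefficient.

\section{Conclusions}

For single-input systems with distinct eigenvalues in $(0,1)$, the exact volume is computable in polynomial time. With one negative eigenvalue, or with a second input, it is \#P-hard. With one negative eigenvalue and fixed $n\ge3$, the $\mathcal O(N^{n-1})$ determinants of the recursion in \cite{Zhao20} are necessary up to a constant factor for formulas of the form \eqref{eq:shape}. For arbitrary algorithms, the exponent grows linearly with $n$ under (A1), and the cost $n^{\mathcal O(n)}(NL)^{\mathcal O(1)}$ is impossible under (A2).

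Our hard instances have widely separated eigenvalues, and the reductions read many digits of the volume. They say nothing about approximation within a fixed relative error. They also leave open the single-input case with one pair of complex eigenvalues and all other eigenvalues positive.

\end{document}
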